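\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Win}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Ot}{\tilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Nearly linear recovery of stationary time-vertex processes\\
of any temporal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether temporal smoothness makes a jointly stationary
time-vertex process harder to recover from incomplete data. When the prior
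combines a graph Laplacian with first differences in time, recovery is a
Laplacian system on a product graph. With higher-order differences, no
diagonally dominant matrix approximates the prior, and known running times
exceed the data size by a polynomial factor. We remove this factor for every
fixed temporal order, integer or fractional, with or without seasonal peaks.
In particular, we prove that (a) any network of smooth, partially observed time
series, seen from one of its vertices, is spectrally equivalent up to
logarithmic factors to a single vertex with $O(T)$ parameters, and (b) the
linear MMSE estimate can be computed to accuracy $\epsilon$ in
$\Ot(ET\log(1/\epsilon))$ arithmetic operations for $E$ edges and $T$
timesteps. The graph, the missing entries and the noise variances are
arbitrary, and the bound does not depend on the dynamic range of the spectrum.
\end{abstract}

\paragraph{Keywords:} joint stationarity, graph signal processing,
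interpolation, Laplacian solvers, Schur complements

\section{Introduction}

Sensor networks produce time series that are coupled along a graph and that
have gaps. Loukas and Perraudin~\cite{LP} proposed to model such data as
jointly wide-sense stationary (JWSS). The covariance is then described by a
joint power spectral density (JPSD) $h(\lambda,\omega)$, a function of the
graph frequency $\lambda$ and the angular frequency $\omega$. They emphasize
two advantages. The two frequencies can be modeled independently, which a
product graph does not allow. Moreover, minimum mean-squared error (MMSE)
recovery can be carried out by iterations whose cost is nearly linear in the
number of edges $E$ and timesteps $T$.

It is not clear that one can have both advantages at once, because the number
of iterations grows with the dynamic range of $h$. Consider the family
\begin{equation}\label{eq:basic}
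h(\lambda,\omega)=\frac{1}{\kappa+\lambda+\rho\,(2-2\cos\omega)^{s}},
\qquad \kappa,\rho>0 .
\end{equation}
For $s=1$ the inverse covariance is a shifted Laplacian of a product graph, and
a Laplacian solver~\cite{ST} fills in any set of missing entries in nearly
linear time. For $s=2$ each vertex carries a discrete cubic spline. The model
is still JWSS, but the product graph no longer describes it. The Fourier
transform does not decouple the problem either, since the missing entries are
not stationary. We therefore ask: \emph{does nearly linear recovery survive
when the temporal order is raised beyond that of the product graph?}

\subsection{Contributions}

We show that it does, for every fixed order. Theorem~\ref{thm:main} covers
\eqref{eq:basic}, fractional powers of the graph Laplacian of order at most
one, and temporal spectra with several peaks of a common order. It reduces
recovery to polylogarithmically many joint filterings and $\Ot(ET)$ further
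work. For \eqref{eq:basic} and its seasonal variants, the total cost is
$\Ot(ET\log(1/\epsilon))$ (Corollary~\ref{cor:ar}).

The main step is an analogue of Th\'evenin's theorem for networks of time
series (Theorem~\ref{thm:thevenin}). Eliminating a subnetwork leaves a dense
$T\times T$ matrix that depends on every gap in every eliminated series. We
identify a family of quadratic forms with $O(T)$ parameters, called
\emph{loads}, which is closed under elimination up to a polylogarithmic factor
in $T$. This factor depends neither on the subnetwork nor on how often the
operation was performed before. We can then run the recursion of a Laplacian
solver with a whole time series at each vertex.

Our results count arithmetic operations on real numbers. The logarithmic
exponents are large and grow with the order, and we make no claims about
rounding errors or practical speed.

\subsection{Related work}

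\emph{Recovery of time-vertex signals.} The analysis in~\cite{LP} bounds the
cost of one iteration. On a graph with $N$ vertices, direct evaluation of the
estimate takes $O(N^3T^3)$ operations, as in~\cite{Guneyi}. Kalman-type
recursions, such as those of~\cite{Romero}, are linear in $T$ but handle dense
$N\times N$ matrices. For \eqref{eq:basic} they give $O(N^3T)$.

\emph{Fast linear solvers.} The closest results are the solver of Spielman and
Teng for symmetric diagonally dominant (SDD) matrices~\cite{ST} and that of
Kyng et al.\ for block diagonally dominant matrices~\cite{KLPSS}.
Preconditioning \eqref{eq:basic} by its first-order version gives $\Ot(ET^s)$,
and no SDD approximation of the prior has an asymptotically better condition
number (Proposition~\ref{prop:sdd}). Our matrices are block diagonally dominant
with $T\times T$ blocks, but the cost in~\cite{KLPSS} is polynomial in the
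block size, and its dense blocks alone have $T^2$ entries each. General sparse
solvers need $\Ot(ENT^2)$ operations, a bound recently obtained in bit
complexity as well~\cite{Kelner}. When $E\asymp N\asymp T$ and $s\ge2$, all of
these bounds are at least of order $(ET)^{3/2}$. Kyng and Zhang~\cite{KZ}
showed that several slight extensions of Laplacian systems are as hard as
general linear systems. Fast methods for smooth priors exist on Euclidean
domains~\cite{SSO,GO}, but they rely on low-dimensional geometry. We know of no
earlier nearly linear bound for \eqref{eq:basic} with $s>1$ on arbitrary graphs
and observation patterns.

\emph{Borrowed techniques.} The recursion in Section~\ref{sec:recovery} is that
of~\cite{ST}, with the sparsifier of Koutis, Miller and Peng~\cite{KMP}.
Elimination in scalar networks is known as Kron reduction~\cite{DB}. Our proofs
use the ground-state transform~\cite{FS}, gluing by partitions of
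unity~\cite{MB}, local polynomial approximation with a Marchaud-type
inequality~\cite{DL}, and hierarchical direct solvers~\cite{AD}. What is new is
the family of loads and its closure under elimination.

\section{Preliminaries}

\paragraph{General notation.} An integer $s\ge1$ is fixed throughout. Unless
stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend
only on $s$. We identify quadratic forms with symmetric matrices. Two forms
$P,Q$ \emph{agree within a factor $c$} if $aP\preceq Q\preceq bP$ for known
$a\le1\le b$ with $b/a\le c$. This relation is preserved by inversion, by
adding a common positive semidefinite form, and by taking principal submatrices
or Schur complements.

\paragraph{Joint stationarity.} Let $\cG$ be a connected graph with $N\ge2$
vertices, $E$ edges, weights in $[w_{\min},w_{\max}]\subset(0,\infty)$ and
combinatorial Laplacian $\bm L_G$. Time is the ring $\Z_T$, with $T\ge2$.
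Angular frequencies are multiples of $2\pi/T$, and $|\omega|$ is the distance
from $\omega$ to $2\pi\Z$. The \emph{joint filter} with response $h$ multiplies
the signal $\bm u(v)e^{\iu\omega t}$ by $h(\lambda,\omega)$ whenever
$\bm L_G\bm u=\lambda\bm u$. A centered process $\bm x\in\R^{NT}$ is JWSS with
JPSD $h$ if its covariance $\bm\Sigma$ is this filter~\cite{LP}. We assume
$h>0$ and put $\bm Q=\bm\Sigma^{-1}$.

\paragraph{Recovery.} We observe an arbitrary set of entries of $\bm x$, with
errors that are centered and uncorrelated with $\bm x$ and with each other.
Their variances are known and may be zero. Let $\bm y$ hold the observations,
padded with zeros. Let $\cS$ be the set of entries observed exactly and $\cU$
its complement. The diagonal matrix $\bm D$ on $\cU$ holds the inverse noise
variances, with zero at missing entries. The linear MMSE estimate equals
$\bm y_\cS$ on $\cS$, and on $\cU$ it is
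\begin{equation}\label{eq:mmse}
\dot{\bm x}=\bm M^{-1}(\bm D\bm y_\cU-\bm Q_{\cU\cS}\bm y_\cS),
\qquad \bm M=\bm Q_{\cU\cU}+\bm D .
\end{equation}
Its error covariance is $\bm M^{-1}$.

\paragraph{Preconditioning.} An \emph{$\epsilon$-inverse} of a positive
definite $\bm M$ is a symmetric $\bm Z$ with
$(1-\epsilon)\bm M^{-1}\preceq\bm Z\preceq(1+\epsilon)\bm M^{-1}$, where
$0<\epsilon\le1/2$. Using $\bm Z$ in \eqref{eq:mmse} gives $\dot{\bm x}$ with
relative error at most $\epsilon$ in the $\bm M$-norm. We need two known facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\bm Z_0$ agrees with $\bm M^{-1}$ within a factor $c$, then Chebyshev
iteration applies an $\epsilon$-inverse of $\bm M$ using
$O(\sqrt c\log(1/\epsilon))$ multiplications by $\bm M$ and $\bm Z_0$ (see,
e.g.,~\cite{ST}).
\item Given a connected weighted graph $\mathcal F$ with $n$ vertices and $m$
edges, and $1\le k<m$, one can compute in $m\log^{O(1)}n$ operations a graph
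$\mathcal H$ that, with probability at least $1-1/n$, has
$n-1+O(m\log^4(n)/k)$ edges and satisfies
$\bm L_F\preceq\bm L_H\preceq3k\bm L_F$~\cite[Theorem 6.2]{KMP}.
\end{enumerate}

\section{Processes of Finite Temporal Order}

\subsection{Definition}

We say that $f:[0,\infty)\to[0,\infty)$ has \emph{growth at most $\beta$} if it
vanishes exactly at $0$, is nondecreasing, and $f(u)/u^\beta$ is nonincreasing.

\begin{definition}\label{def:order}
A JPSD $h$ has \emph{temporal order at most $s$}, with $r$ peaks and distortion
$\Lambda$, if $h_0\le h\le\Lambda h_0$ at all joint frequencies, where
\begin{equation}\label{eq:model}
h_0(\lambda,\omega)=\sum_{i=1}^{r}\sum_{\pm}
\frac{c_i}{\kappa_i+f(\lambda)+g(|\omega\pm\omega_i|)}
\end{equation}
for some $c_i,\kappa_i>0$ and angular frequencies $\omega_i$, and
\begin{enumerate}[label=(\alph*)]
\item the graph profile $f$ has growth at most $1$;
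\item the temporal profile $g$ has growth at most $2s$.
\end{enumerate}
\end{definition}

\emph{Graph condition.} Condition (a) allows the usual Laplacian prior
$f(\lambda)=\lambda$ and its fractional powers $\lambda^\alpha$,
$0<\alpha\le1$.

\emph{Temporal condition.} Condition (b) only limits how steeply the spectrum
falls away from a peak. The peaks share one profile, but their positions and
heights are arbitrary.

From now on, $\Ot(\cdot)$ hides a polynomial in $r$ and
$\log(NTw_{\max}/w_{\min})$. The parameters of $h_0$ and $\Lambda$ are part of
the input, and scalar functions are evaluated at unit cost.

\begin{theorem}\label{thm:main}
Let $h$ be as in Definition~\ref{def:order}. For every graph, observation
pattern and choice of noise variances, there is a randomized preprocessing of
$\Ot(ET)$ operations that succeeds with probability at least $9/10$. After it,
an $\epsilon$-inverse of $\bm M$ can be applied in
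$\Ot(\sqrt\Lambda\log(1/\epsilon))$ iterations. Each iteration consists of one
joint filtering with response $1/h$ and $\Ot(ET)$ further operations.
\end{theorem}

The proof is completed in Section~\ref{sec:recovery}. For the following models
the filtering is itself nearly linear.

\begin{corollary}\label{cor:ar}
Fix $\nu,\Delta>0$ and $r\ge1$. Let $z_1,\dots,z_r$ be points of the closed
unit disc at mutual distance at least $\Delta$, forming a set closed under
conjugation, and let
\[
h(\lambda,\omega)=\Big(\kappa+\lambda+
\rho\prod_{i=1}^r|e^{\iu\omega}-z_i|^{2\nu}\Big)^{-1}.
\]
With probability at least $9/10$, the estimate \eqref{eq:mmse} is computed to
relative error $\epsilon$ in the $\bm M$-norm in $\Ot(ET\log(1/\epsilon))$
operations. The bound depends on $\nu,\Delta,r$, but is uniform in
$\kappa,\rho>0$ and in the points $z_i$.
\end{corollary}

\begin{proof}
Here constants may depend on $\nu,\Delta,r$. All distances
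$|e^{\iu\omega}-z_i|$ except the smallest lie in $[\Delta/2,2]$, so their
product is comparable to their minimum. Let $\omega_i$ be an angular frequency
minimizing $\delta_i=|e^{\iu\omega_i}-z_i|$. The triangle inequality gives
$|e^{\iu\omega}-z_i|\asymp\delta_i+|\omega-\omega_i|$ for every angular
frequency $\omega$. Hence
\[
h(\lambda,\omega)\asymp\sum_i
\big(\kappa+\rho\delta_i^{2\nu}+\lambda+\rho|\omega-\omega_i|^{2\nu}\big)^{-1}.
\]
Since $h$ is even in $\omega$, we may add the reflected terms. Thus
Definition~\ref{def:order} holds with $s=\lceil\nu\rceil$ and $\Lambda=O(1)$.
Filtering with $1/h$ takes $T$ multiplications by $\bm L_G$ and $O(N)$ fast
Fourier transforms.
\end{proof}

The choice $r=1$, $z_1=1$ gives \eqref{eq:basic} with any real exponent. Taking
$z_1\in(0,1)$ gives Mat\'ern-type behavior in time, a conjugate pair gives an
oscillation with arbitrarily weak damping, and the $r$-th roots of unity give
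seasonal differences of order $\nu$.

\subsection{Relations to Laplacian systems}

Two observations explain why Theorem~\ref{thm:main} needs a new argument.

\paragraph{The prior is far from diagonally dominant.} The Schur complement of
an SDD matrix is SDD, so the next statement also rules out Laplacians with
auxiliary vertices.

\begin{proposition}\label{prop:sdd}
Let $h$ be as in \eqref{eq:basic}, with $\rho=1$, $\kappa\le T^{-2s}$ and $T$
even. If $\bm B$ is SDD and $\bm B\preceq\bm Q\preceq c\bm B$, then
$c\gtrsim T^{2s-2}$.
\end{proposition}

\begin{proof}
Let $b(\omega)$ be the Rayleigh quotient of $\bm B$ at the signal
$e^{\iu\omega t}$, taken constant over the vertices. It is a nonnegative
combination of the functions $1$ and $1\pm\cos k\omega$, $k\in\Z$. Since
$1-\cos n\theta\le n^2(1-\cos\theta)$ for integer $n$, and the other functions
are maximal at zero,
\[
4^s/c\le b(\pi)\le(T/2)^2\,b(2\pi/T)+b(0)\lesssim T^{2-2s}.\qedhere
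\]
\end{proof}

\paragraph{The graph must not change with time.} For $s=1$, a Laplacian solver
also tolerates a different Laplacian $\bm L_t$ at each timestep. For our class
such a change leads to a much harder problem. Take $T=3$, $\nu=1$ and
$z_{1,2}=e^{\pm2\pi\iu/3}$ in Corollary~\ref{cor:ar}. As $\rho\to\infty$, the
temporal term enforces $\bm x_3=-\bm x_1-\bm x_2$, and time-dependent graph
terms become
\[
\bm x_1^\top\bm L_1\bm x_1+\bm x_2^\top\bm L_2\bm x_2
+(\bm x_1+\bm x_2)^\top\bm L_3(\bm x_1+\bm x_2).
\]
Up to the sign of $\bm x_2$, this is a general two-commodity Laplacian, and
such systems are as hard as arbitrary sparse ones~\cite{KZ}.

\section{The Equivalent Load of a Network}\label{sec:loads}

In this section a \emph{series} is a function $y:\Z_T\to\R^q$. The $q$ channels
will later carry the spectral peaks. We write
$\norm y_I^2=\sum_{t\in I}\norm{y(t)}^2$ and omit the subscript when $I=\Z_T$.
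The longer proofs are deferred to Section~\ref{app:proofs}.

\subsection{Loads}

\paragraph{Windows.} Let $J\ge0$ be the largest integer with $s2^{J+1}\le T$,
or $0$ if there is none, and put $\ell=J+2$. For $1\le j\le J$, cut the ring at
the points $\lfloor kT/2^{J-j+2}\rfloor$, $k\in\Z$, into half-open
\emph{blocks} of level $j$. These partitions are nested. Each has at least four
blocks, with lengths in $[s2^{j-1},s2^j]$. The set $\Win_j$ of \emph{windows of
level $j$} consists of all unions of three consecutive blocks. We let $\Win_0$
consist of the singletons and $\Win_{J+1}$ of the whole ring. There are $\ell$
levels and $O(T)$ windows, and each instant lies in at most three windows per
level.

For a window $I$ of level $1\le j\le J$ with first point $t_I$, let
$\tau_I(t)=(t-t_I)/|I|\in[0,1]$, with $t-t_I$ measured along $I$. Let
$d_{b,I}(y)$ be the distance in $\norm\cdot_I$ from $y$ to the $\R^q$-valued
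polynomials of degree less than $b$, so that $d_{0,I}(y)=\norm y_I$. Let
$\Pi_I$ be the orthogonal projection onto those of degree less than $s$. For
$0<\delta\le1$, define the norm $\mu_{I,\delta}$ by
\[
\mu_{I,\delta}(y)^2=\sum_{b=0}^{s}\delta^{2(s-b)}d_{b,I}(y)^2
\le(s+1)\norm y_I^2 .
\]
Multiplying a best approximation by $\tau_I^a$ shows that
\begin{equation}\label{eq:shift}
\delta^a d_{s,I}(\tau_I^ay)\le\delta^a d_{s-a,I}(y)\le\mu_{I,\delta}(y),
\qquad 0\le a\le s .
\end{equation}
On the whole ring, $\Pi_I$ is the projection onto constant series.

\begin{definition}[Load]\label{def:load}
A \emph{load} is a quadratic form $V=\sum_IB_I$, summed over all windows. For a
singleton, $B_{\{t\}}(y)$ is any positive semidefinite form in $y(t)$. For $I$
of level $j\ge1$,
\[
B_I(y)=\gamma_j\norm{y-\Pi_Iy}_I^2+C_I(y),
\]
where $\gamma_j\ge0$, the form $C_I$ is positive semidefinite and depends only
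on $\Pi_Iy$, and
\begin{enumerate}[label=(L\arabic*)]
\item $4^{-s}\gamma_j\le\gamma_{j+1}\le\gamma_j$ for $1\le j\le J$;
\item $C_I(y)\le\gamma_j\norm y_I^2$ for $1\le j\le J+1$;
\item $\delta^{2a}C_I(\tau_I^ay)\le C_I(y)+\gamma_j\mu_{I,\delta}(y)^2$ for
$1\le j\le J$, $1\le a<s$ and $0<\delta\le1$.
\end{enumerate}
We set $\gamma_0=\gamma_1$ and $V_I=\sum_{K\subseteq I}B_K$, the sum being over
windows $K$.
\end{definition}

The numbers $\gamma_j$ describe the stationary part of a load. The form $C_I$
records what observations elsewhere in the network say about the local trend of
$y$. Condition (L3) is a quantitative trace of the fact that observations are
pointwise: if $y$ vanishes at the observed instants, then so does any product
$\chi y$. A load has $O(q^2T)$ parameters and can be applied to a series in
$O(q^2T\ell)$ operations. Sums of loads are loads.

The first lemma puts our temporal priors in this family. The second is the
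purpose of (L3).

\begin{lemma}\label{lem:filter}
Let $g$ have growth at most $2s$, and let
$\Gamma(y)=\sum_\omega g(|\omega|)\norm{\hat y(\omega)}^2$, where $\hat y$ is
the unitary Fourier transform. Setting $\gamma_j=g(\pi2^{1-j})$, $C_I=0$ and
$B_{\{t\}}=0$ defines a load $V^g$ with
$\Gamma\lesssim V^g\lesssim\ell\,\Gamma$.
\end{lemma}

\begin{lemma}[Product rule]\label{lem:product}
Let $V$ be a load, $I$ a window of level $1\le j\le J$, and $0<\eta\le1$. Let
$\chi$ be a smooth scalar function on the real arc spanned by $I$, with
$|\chi^{(a)}|\lesssim(\eta2^{-j})^a$ for $0\le a\le s$. Then
\[
V_I(\chi y)\lesssim\ell\,\big(V_I(y)+\gamma_j\mu_{I,\eta}(y)^2\big).
\]
\end{lemma}

\subsection{Closure under elimination}

A \emph{loaded network} is a connected weighted graph with a load $V_v$ at each
vertex. The loads may differ, and may be zero. A configuration $X$ assigns a
series $X_v$ to each vertex and has energy
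\[
\En(X)=\sum_{uv}w_{uv}\norm{X_u-X_v}^2+\sum_vV_v(X_v),
\]
where the first sum runs over the edges.

\begin{theorem}[Equivalent load]\label{thm:thevenin}
Let $o$ be a vertex of a loaded network with $n$ vertices, and let
$W(y)=\min\{\En(X):X_o=y\}$. There is a load $V'$ such that
\[
\ell^{-1}V'\lesssim W\lesssim\ell^{s+2}V' .
\]
It can be computed in $T(nq\ell)^{O(1)}$ operations.
\end{theorem}

If $\En$ is the posterior precision of a Gaussian process, then $W$ is the
posterior precision of the single series $X_o$.

\paragraph{Construction.} Fast variations at $o$ reach only nearby vertices,
whereas slow ones travel far. We measure this range with scalar networks. For
$0\le j\le J+1$, let $\gamma_{v,j}$ be the coefficient of $V_v$, and put
\begin{equation}\label{eq:scalar}
\gamma_j'=\min_{\phi(o)=1}\ \sum_{uv}w_{uv}(\phi(u)-\phi(v))^2
+\sum_v\gamma_{v,j}\phi(v)^2 .
\end{equation}
By the maximum principle, the minimizers satisfy
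$0<\phi_j\le\phi_{j+1}\le1$. For a window $I$ of level $j\le J$, define the
local energy
\[
\En_I(X)=\sum_{uv}w_{uv}\phi_j(u)\phi_j(v)\norm{X_u-X_v}_I^2
+\sum_v\phi_j(v)^2\,V_{v,I}(X_v).
\]
For the whole ring, let $\En_I=\En$. Note that $\En_I\le\En_{I'}$ whenever
$I\subseteq I'$. We now set
\begin{align}
\tilde B_{\{t\}}(y)&=\min\{\En_{\{t\}}(X):X_o(t)=y(t)\},\label{eq:local0}\\
\tilde C_I(y)&=\min_X\ \En_I(X)+\gamma_j'\norm{X_o-\Pi_Iy}_I^2
\qquad(I\in\Win_j,\ j\ge1).\label{eq:local}
\end{align}
Together with the $\gamma_j'$, these forms already approximate $W$. However,
they satisfy (L3) only with an extra factor $A=O(\ell)$, which would grow with
each further elimination. The load $V'$ uses $A^{-s}\tilde C_I$ in place of
$\tilde C_I$. We will see that this restores (L3) exactly.

\paragraph{Two terminals.} The solver also eliminates trees that are attached
to the rest of the network at two vertices. This case reduces to the previous
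one.

\begin{lemma}\label{lem:two}
Let $a\neq b$ be vertices of a loaded tree, joined by a path of resistance
$R=\sum_e1/w_e$. Let $S(y,z)$ be the least energy with $X_a=y$ and $X_b=z$, and
let $W_a(y)=\min_zS(y,z)$ and $W_b(z)=\min_yS(y,z)$. Then
\[
\tfrac13\,S'\le S\le8\,S',\qquad
S'(y,z)=R^{-1}\norm{y-z}^2+W_a(y)+W_b(z).
\]
\end{lemma}

\begin{proof}
Each term of $S'$ is at most $S$, the first by Cauchy--Schwarz along the path.
Conversely, let $X^a$ and $X^b$ attain $W_a(y)$ and $W_b(z)$. Let $\psi$ be
harmonic away from $a,b$, with $\psi(a)=1$ and $\psi(b)=0$. It takes values in
$[0,1]$, varies only along the path, and has Dirichlet energy $1/R$. Put
$X=\psi X^a+(1-\psi)X^b$. Then
\[
X_u-X_v=\psi(u)(X^a_u-X^a_v)+(1-\psi(u))(X^b_u-X^b_v)
+(\psi(u)-\psi(v))(X^a_v-X^b_v).
\]
By convexity,
$\En(X)\le2W_a(y)+2W_b(z)+\frac2R\max_v\norm{X^a_v-X^b_v}^2$, with the maximum
over the path. There we have $\norm{X^a_v-y}^2\le RW_a(y)$ and
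$\norm{X^b_v-z}^2\le RW_b(z)$. So the maximum is at most $3RS'(y,z)$.
\end{proof}

\section{Recovery in Nearly Linear Time}\label{sec:recovery}

\subsection{Solving loaded networks}

\begin{theorem}[Extends the recursion of~\cite{ST,KMP}]\label{thm:solver}
Consider a loaded network with $m\ge2$ edges and positive definite energy
$\En$. With probability at least $9/10$, one can construct a $\frac12$-inverse
of $\En$ in $mT(q\ell\log(2m))^{O(1)}$ operations, and apply it at the same
cost.
\end{theorem}

\begin{proof}
Fix $\beta=\log^4(2m)$ and an integer $k$, to be chosen below, for the whole
recursion. A network with at most $k$ edges is solved directly by
Lemma~\ref{lem:direct}. Suppose that the current network $\mathcal F$ has $n$
vertices and $m_F>k$ edges.

\emph{Sparsification.} Replace $\mathcal F$ by the graph $\mathcal H$ of (F2),
keeping the loads. The energies agree within a factor $3k$. Choose a rooted
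spanning tree of $\mathcal H$. Mark its root and the endpoints of the
$O(\beta m_F/k)$ other edges. Mark at most $n/k$ further vertices whose removal
leaves tree components with fewer than $k$ vertices. These are found by
repeatedly cutting off a lowest subtree with at least $k$ vertices. Close the
marked set under lowest common ancestors, which at most doubles it, and call
its elements \emph{terminals}. Each component of the tree without the
terminals, called a \emph{piece}, is adjacent to one or two terminals.

\emph{Elimination.} Regard each piece together with its adjacent terminals as a
loaded tree, with zero load on the terminals. If it has one terminal, replace
it by the load of Theorem~\ref{thm:thevenin}. If it has two, replace it by an
edge of weight $1/R$ and two loads, using Lemma~\ref{lem:two} and
Theorem~\ref{thm:thevenin}. Add up the loads at each terminal and merge
parallel edges. We obtain a loaded network $\mathcal F'$ on the terminals, with
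$O(\beta m_F/k)$ edges. The pieces are eliminated independently of one another.
Hence the energy of $\mathcal F'$ agrees within a factor $O(\ell^{s+3})$ with
the Schur complement $\bm S$ of the energy $\bm H$ of $\mathcal H$ onto the
terminals. In particular, it is positive definite.

\emph{Recursion.} With index $1$ for the pieces and $2$ for the terminals,
\[
\bm H^{-1}=\begin{pmatrix}\bm H_{11}^{-1}&0\\0&0\end{pmatrix}
+\bm P\bm S^{-1}\bm P^\top,\qquad
\bm P=\begin{pmatrix}-\bm H_{11}^{-1}\bm H_{12}\\ \bm I\end{pmatrix}.
\]
We apply $\bm H_{11}^{-1}$ piece by piece with Lemma~\ref{lem:direct}, and we
replace $\bm S^{-1}$ by a recursively constructed $\frac12$-inverse for
$\mathcal F'$. The result agrees with the inverse energy of $\mathcal F$ within
a factor $O(k\ell^{s+3})$. By (F1), it yields a $\frac12$-inverse.

\emph{Cost.} For some constant $c\ge1$, each application makes at most
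$c\sqrt{k\ell^{s+3}}$ recursive calls, on a network with at most $c\beta m_F/k$
edges. All its other work, as well as the construction of $\mathcal F'$, takes
$m_FT(kq\ell)^{O(1)}$ operations for $k\ge\beta$. Choose
$k=\lceil4c^4\beta^2\ell^{s+3}\rceil$. Then the number of calls multiplied by
the number of edges is at least halved from each depth to the next, which gives
the stated cost.

Finally, (F2) fails with probability at most $1/n\le m_F^{-1/2}$. The edge
counts decrease geometrically and exceed $k$, so the total failure probability
is $O(k^{-1/2})$. This is at most $1/10$ if $c$ is large enough.
\end{proof}

\subsection{From a JPSD to a loaded network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm Q_0$ be the joint filter with response $1/h_0$. The matrix
$\bm M_0=(\bm Q_0)_{\cU\cU}+\bm D$ agrees with $\bm M$ within a factor
$\Lambda$, and a multiplication by $\bm M$ requires one joint filtering. By
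(F1), it suffices to apply in $\Ot(ET)$ operations a matrix that agrees with
$\bm M_0^{-1}$ within a factor $\Ot(1)$.

\emph{Exact observations.} Extend $\bm D$ to a diagonal matrix $\hat{\bm D}$
with value $\zeta\ge2\max h_0/(\min h_0)^2$ on $\cS$. Such a number is easily
computed from \eqref{eq:model}. The Schur complement of $\bm Q_0+\hat{\bm D}$
onto $\cU$ equals $\bm M_0$ minus a positive semidefinite matrix of norm at
most $\norm{\bm Q_0}^2/\zeta\le\lambda_{\min}(\bm Q_0)/2$. So the $\cU\cU$
block of $(\bm Q_0+\hat{\bm D})^{-1}$ agrees with $\bm M_0^{-1}$ within a
factor $2$.

\emph{Peaks.} We use the standard representation of a stochastic
cycle~\cite{Harvey}. Let $\bm z$ consist of $q=2r$ uncorrelated JWSS channels,
where channels $2i-1$ and $2i$ have JPSD
$(\kappa_i+f(\lambda)+g(|\omega|))^{-1}$. Let $\bm Q_z$ be its inverse
covariance, and define
\[
(\bm R\bm z)(v,t)=\sum_{i=1}^r\sqrt{2c_i}\,
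\big(z_{2i-1}(v,t)\cos\omega_it+z_{2i}(v,t)\sin\omega_it\big).
\]
In the $i$-th summand, the channel covariance at lag $t-t'$ is multiplied by
$2c_i\cos\omega_i(t-t')$. Thus $\bm R\bm z$ has JPSD $h_0$, that is,
$\bm Q_0^{-1}=\bm R\bm Q_z^{-1}\bm R^\top$. The Woodbury identity gives
\begin{equation}\label{eq:lift}
(\bm Q_0+\hat{\bm D})^{-1}
=\bm R\,(\bm Q_z+\bm R^\top\hat{\bm D}\bm R)^{-1}\bm R^\top .
\end{equation}
The matrix inverted on the right has three parts: the graph term $f(\bm L_G)$,
the temporal term $\Gamma$ at each vertex, and a positive definite $q\times q$
form at each pair $(v,t)$, which comes from the $\kappa_i$ and $\hat{\bm D}$.
By Lemma~\ref{lem:filter}, the last two parts agree within a factor $O(\ell)$
with a positive definite load $V_v$ at each vertex.

\emph{Graph profile.} We use a discrete form of the extension technique for
fractional Laplacians~\cite{CS}. The nonzero eigenvalues of $\bm L_G$ lie in
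$[w_{\min}/N^2,2Nw_{\max}]$. Let $\Theta$ be the set of powers of two in
$[w_{\min}/N^2,4Nw_{\max}]$, and put
\[
\tilde f(\lambda)=\sum_{\theta\in\Theta}f(\theta)\frac{\lambda}{\lambda+\theta}.
\]
Each term is at most $f(\theta)\min(1,\lambda/\theta)\le f(\lambda)$, and a
term with $\lambda\le\theta\le2\lambda$ is at least $f(\lambda)/3$. Hence
$f/3\le\tilde f\le|\Theta|f$ on the spectrum.

Start with the vertices of $\cG$, carrying the loads $V_v$ and no edges. For
each $\theta\in\Theta$, add an unloaded copy of $\cG$ with weights multiplied
by $f(\theta)/\theta$, and join each copied vertex to its original by an edge
of weight $f(\theta)$. Eliminating this copy leaves exactly
$f(\theta)\bm L_G(\bm L_G+\theta\bm I)^{-1}$.

This loaded network has $\Ot(E)$ edges and positive definite energy. Its Schur
complement onto the original vertices agrees with
$\bm Q_z+\bm R^\top\hat{\bm D}\bm R$ within a factor $\Ot(1)$. We restrict the
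$\frac12$-inverse of Theorem~\ref{thm:solver} to the original vertices, insert
it in \eqref{eq:lift}, and take the $\cU\cU$ block.
\end{proof}

\paragraph{Error bars.} The solver also quantifies uncertainty, by the
perturbation method of~\cite{PY}. If $\bm e,\bm e'$ are independent standard
Gaussian vectors, then $\bm\xi=(\bm Q^{1/2}\bm e)_\cU+\bm D^{1/2}\bm e'$ has
covariance $\bm M$. For an $\epsilon$-inverse $\bm Z$, the covariance of
$\bm Z\bm\xi$ lies between $(1-\epsilon)^2\bm M^{-1}$ and
$(1+\epsilon)^2\bm M^{-1}$. Averaging the squared entries of
$O(\epsilon^{-2}\log(NT))$ such vectors therefore gives, with high probability,
the mean-squared error of every entry within a factor $1\pm O(\epsilon)$. Each
vector costs one solve and one filtering with response $h^{-1/2}$.

\section{Conclusion}

When the coupling along the graph is of first order, raising the temporal order
of a JWSS process costs only logarithmic factors in recovery. The reason is
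that, up to such factors, a whole subnetwork with all its missing data acts on
a vertex like one time series with $O(T)$ parameters.

Our results do not cover every JPSD. The proof relies on the maximum principle
along the graph, which excludes graph profiles such as $\lambda^2$. It also
uses the same functions $\phi_j$ for all channels, which excludes peaks of
different orders.

\section{Appendix}

\subsection{Implementation details for small networks}

The following is a standard hierarchical solver~\cite{AD}.

\begin{lemma}\label{lem:direct}
Let $I$ be a window and $\bm H$ a positive definite form on series $I\to\R^p$.
Suppose that $\bm H$ is given as a matrix that is block diagonal in time, plus,
for each window $K\subseteq I$, a factored matrix of rank $O(p)$ supported on
$K\times K$. Then a system in $\bm H$ can be solved exactly in
$|I|(p\ell)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
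Bisect $I$ recursively into arcs. A window that meets both halves of an arc
contains an endpoint of one of the halves, so there are $O(\ell)$ such windows.
The principal submatrix on the arc is therefore $\bm H_0+\bm U\bm V^\top$.
Here $\bm H_0$ consists of the two positive definite diagonal blocks, and
$\bm U,\bm V$ are known matrices with $O(p\ell)$ columns. Its inverse is
\[
\big(\bm I-\bm H_0^{-1}\bm U(\bm I+\bm V^\top\bm H_0^{-1}\bm U)^{-1}
\bm V^\top\big)\bm H_0^{-1}.
\]
Working upwards from single instants, store $\bm H_0^{-1}\bm U$ and the small
inverse. This takes $O(p\ell)$ solves on each half. A solve on the arc then
needs one solve on each half and $(p\ell)^{O(1)}$ operations per instant. The
depth is $O(\ell)$.
\end{proof}

The lemma applies with $p=nq$ to any positive definite energy on $n$ loaded
vertices, local or global. Indeed, edge terms are block diagonal in time, and
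each $B_K$ of level $j\ge1$ is $\gamma_j\norm\cdot_K^2$ plus a form of rank at
most $qs$.

\subsection{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Condition (L1) follows from the growth of $g$, and (L2) and (L3) are trivial.
Write $H_j(y)=\sum_{I\in\Win_j}\norm{y-\Pi_Iy}_I^2$ and
$\nabla_ky(t)=y(t+k)-y(t)$.

Let $1\le j\le J$ and $k=2^{j-1}$. The value $\nabla_k^sy(t)$ depends only on
the window whose middle block contains $t$, and it vanishes on polynomials of
degree less than $s$. Hence $\norm{\nabla_k^sy}^2\le4^sH_j(y)$. The response
$|2\sin(k\omega/2)|^{2s}$ of the left side is at least $1$ for
$\pi2^{-j}<|\omega|\le\pi2^{1-j}$, and there $g(|\omega|)\le\gamma_j$. At the
remaining nonzero frequencies $g(|\omega|)\le\gamma_{J+1}$, and $H_{J+1}$ has
response $1$. So $\Gamma\lesssim V^g$.

Conversely, $H_j(y)\le3\norm y^2$. For $j\le J$, applying the discrete
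Poincar\'e inequality $s$ times on each window also gives
$H_j(y)\lesssim4^{js}\norm{\nabla_1^sy}^2$. Splitting $y$ at the frequency
$\pi2^{1-j}$, we obtain
\[
\gamma_jH_j(y)\lesssim\sum_\omega\gamma_j
\min\{1,(2^{j-1}|\omega|/\pi)^{2s}\}\norm{\hat y(\omega)}^2\le\Gamma(y).
\]
Finally, every nonzero frequency has $|\omega|\ge2\pi/T>\pi2^{-J}/(2s)$. Thus
$\gamma_{J+1}H_{J+1}\le(2s)^{2s}\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
For singletons, $B_{\{t\}}(\chi y)=\chi(t)^2B_{\{t\}}(y)$. Fix a level
$1\le i\le j$ and put $\delta=\eta2^{i-j}$. On a window $K\subseteq I$ of level
$i$, Taylor's formula gives $\chi=\sum_{a<s}\chi_a\tau_K^a+\varrho$, with
$|\chi_a|\lesssim\delta^a$ and $|\varrho|\lesssim\delta^s$. We use
\eqref{eq:shift} and (L3) for the terms with $a\ge1$, and (L2) for the
remainder. This yields
\[
B_K(\chi y)\lesssim B_K(y)+\gamma_i\mu_{K,\delta}(y)^2 .
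\]
There are fewer than $\ell$ levels $i$, so it remains to show for
$0\le b\le s$ that
\begin{equation}\label{eq:marchaud}
\gamma_i\delta^{2(s-b)}\sum_{K\in\Win_i,\,K\subseteq I}d_{b,K}(y)^2
\lesssim V_I(y)+\gamma_j\eta^{2(s-b)}d_{b,I}(y)^2 .
\end{equation}
For $b=s$, the left side is part of $V_I(y)$. Let $b<s$.

Three consecutive blocks inside $I$, of level $k<j$, lie in two consecutive
blocks of level $k+1$ inside $I$. These two can be completed to a window inside
$I$. So we can choose a chain $K=K_i\subset\dots\subset K_j=I$ with
$K_k\in\Win_k$. Let $p_k=\Pi_{K_k}y$, and let $p_*$ be the best approximation
of $y$ on $I$ of degree less than $b$. Since
$p_k-p_{k+1}=\Pi_{K_k}(y-p_{k+1})$ and $p_j-p_*=\Pi_I(y-p_*)$,
\[
\norm{p_k-p_{k+1}}_{K_k}\le d_{s,K_{k+1}}(y),\qquad
\norm{p_j-p_*}_I\le d_{b,I}(y).
\]
A polynomial $p$ of degree less than $s$ satisfies
$|p^{(b)}|\lesssim2^{-k(b+1/2)}\norm p_{K_k}$ on the arc spanned by $K_k$. The
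constant is uniform, because the normalized Gram matrices of
$1,\tau,\dots,\tau^{s-1}$ on $n\ge s$ equispaced points are positive definite
and converge to the Hilbert matrix. By Taylor's formula,
$d_{b,K}(p)\lesssim2^{(b+1/2)(i-k)}\norm p_{K_k}$. We apply this to the
decomposition
$y-p_*=(y-p_i)+\sum_{k=i}^{j-1}(p_k-p_{k+1})+(p_j-p_*)$ and get
\[
d_{b,K}(y)\lesssim\sum_{k=i}^j2^{(b+1/2)(i-k)}d_{s,K_k}(y)
+2^{(b+1/2)(i-j)}d_{b,I}(y).
\]
A window of level $k$ contains at most $3\cdot2^{k-i}$ windows of level $i$.
Let $H_k$ be the sum of $d_{s,K'}(y)^2$ over the windows $K'\subseteq I$ of
level $k$. Minkowski's inequality gives
\[
\Big(\sum_Kd_{b,K}(y)^2\Big)^{1/2}\lesssim
\sum_{k=i}^j2^{b(i-k)}H_k^{1/2}+2^{b(i-j)}d_{b,I}(y).
\]
Multiply by $\gamma_i^{1/2}\delta^{s-b}$, and use
$\gamma_i\le4^{s(k-i)}\gamma_k$ and $\gamma_kH_k\le V_I(y)$. The right side
becomes at most
\[
\sum_{k=i}^j2^{(s-b)(k-j)}V_I(y)^{1/2}+\gamma_j^{1/2}\eta^{s-b}d_{b,I}(y).
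\]
The geometric sum is at most $2$, which proves \eqref{eq:marchaud}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thevenin}]
For $I$ of level $j\ge1$, put
$\tilde B_I(y)=\gamma_j'\norm{y-\Pi_Iy}_I^2+\tilde C_I(y)$, and let
$\tilde V=\sum_I\tilde B_I$. Fix $y$, and let $X^I$ be a minimizer in
\eqref{eq:local0} or \eqref{eq:local}. It is defined for the instants in $I$.
At every level $j$,
\begin{equation}\label{eq:bI}
\En_I(X^I)+\gamma_j'\norm{X^I_o-y}_I^2\le2\tilde B_I(y).
\end{equation}
We will use the ground-state identity. With $\phi=\phi_j$, every configuration
$Y$ satisfies
\begin{multline}\label{eq:ground}
\sum_{uv}w_{uv}\norm{\phi(u)Y_u-\phi(v)Y_v}_I^2
+\sum_v\gamma_{v,j}\phi(v)^2\norm{Y_v}_I^2\\
=\sum_{uv}w_{uv}\phi(u)\phi(v)\norm{Y_u-Y_v}_I^2+\gamma_j'\norm{Y_o}_I^2 .
\end{multline}
To see this, subtract the edge sum on the right from the left side. What
remains is
$\sum_v\phi(v)\norm{Y_v}_I^2\,((\bm L\phi)(v)+\gamma_{v,j}\phi(v))$, where
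$\bm L$ is the Laplacian of the network. By optimality in \eqref{eq:scalar},
the last factor is $0$ for $v\ne o$ and $\gamma_j'$ for $v=o$.

\medskip\noindent\emph{Step 1: $\tilde V\le9\ell\,W$.}
Let $X$ attain $W(y)$. Any instant or window lies in at most three windows of
level $j$, so $\sum_{I\in\Win_j}\En_I(X)\le3\En(X)$. For $j\ge1$, apply
\eqref{eq:scalar}, by homogeneity, to the scalars $\norm{X_v-\Pi_IX_v}_I$:
\[
\gamma_j'\norm{y-\Pi_Iy}_I^2\le\sum_{uv}w_{uv}\norm{X_u-X_v}_I^2
+\sum_v\gamma_{v,j}\norm{X_v-\Pi_IX_v}_I^2 .
\]
Summed over $I\in\Win_j$, this is also at most $3\En(X)$. Using $X$ as a
candidate in \eqref{eq:local0} and \eqref{eq:local}, we conclude that
$\sum_{I\in\Win_j}\tilde B_I(y)\le9\En(X)$ at each level.

\medskip\noindent\emph{Step 2: $W\lesssim\ell^2\tilde V$.}
We glue the local minimizers. On each level we choose a partition of unity
$(\chi_I)_{I\in\Win_j}$. On levels $0$ and $J+1$ it consists of the indicators.
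Otherwise, $\chi_I$ is the indicator of the middle block of $I$, viewed as a
real half-open arc, convolved with a fixed smooth nonnegative bump of mass one,
rescaled to radius $2^{j-3}$. Then $|\chi_I^{(a)}|\lesssim2^{-ja}$. Blocks of
level $j$ have length at least $s2^{j-1}$, which has two consequences.
\begin{enumerate}[label=(\roman*)]
\item If $I\in\Win_j$, $I'\in\Win_{j+1}$ and $\chi_I\chi_{I'}\ne0$, then
$I\subseteq I'$. For $1\le j<J$ this holds because
$2^{j-3}+2^{j-2}<s2^{j-1}$, so the middle block of $I$ lies in or next to that
of $I'$. For $j=0$ and $j=J$ it is clear.
\item A singleton, or a window of level at most $j-4$, that meets the support
of $\chi_I$ with $I\in\Win_j$ lies in $I$. This holds because
$3s2^{j-4}+2^{j-3}<s2^{j-1}$.
\end{enumerate}
Let $X^j=\sum_{I\in\Win_j}\chi_IX^I$, and define
\[
X=X^{J+1}+\sum_{j=0}^J\phi_jY^j,\qquad Y^j=X^j-X^{j+1}.
\]
Since $\phi_j(o)=1$, the sum telescopes at $o$ and gives $X_o=X^0_o=y$.

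Fix $j\le J$. Let $\pi=(I,I')$ range over the pairs in (i), and put
$\chi_\pi=\chi_I\chi_{I'}$ and $Y^\pi=X^I-X^{I'}$ on $I$. Then
$Y^j=\sum_\pi\chi_\pi Y^\pi$. Each window belongs to $O(1)$ pairs, and each
instant lies in the support of $O(1)$ functions $\chi_\pi$. We have
$\En_I\le\En_{I'}$, and $\gamma_j'\le4^s\gamma_{j+1}'$ by \eqref{eq:scalar} and
(L1). So \eqref{eq:bI} gives
\begin{equation}\label{eq:pair}
e_\pi:=\En_I(Y^\pi)+\gamma_j'\norm{Y^\pi_o}_I^2
\lesssim\tilde B_I(y)+\tilde B_{I'}(y).
\end{equation}

We next bound the load at a vertex $v$. For a window $K$ of level
$i\ge\max(1,j-3)$, conditions (L1) and (L2) give
$B_{v,K}\lesssim\gamma_{v,j}\norm\cdot_K^2$. These windows contribute
$O(\ell)\gamma_{v,j}\norm{Y_v^j}^2$ to $V_v(Y_v^j)$. By (ii), any other window
meets the support of only $O(1)$ functions $\chi_\pi$, and it lies in the first
window $I$ of each such pair. These windows therefore contribute
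$O(1)\sum_\pi V_{v,I}(\chi_\pi Y_v^\pi)$. We apply Lemma~\ref{lem:product} with
$\eta=1$; for $j=0$ we just use $0\le\chi_\pi\le1$. Altogether,
\[
V_v(Y^j_v)\lesssim\ell\sum_\pi
\big(V_{v,I}(Y_v^\pi)+\gamma_{v,j}\norm{Y_v^\pi}_I^2\big).
\]
The cutoffs do not depend on the vertex, so for each edge
\[
\norm{\phi_j(u)Y^j_u-\phi_j(v)Y^j_v}^2\lesssim
\sum_\pi\norm{\phi_j(u)Y^\pi_u-\phi_j(v)Y^\pi_v}_I^2 .
\]
Sum the first bound with weights $\phi_j(v)^2$ and the second with weights
$w_{uv}$. By \eqref{eq:ground}, the result is
$\En(\phi_jY^j)\lesssim\ell\sum_\pi e_\pi$. Since $X$ is a sum of $\ell$ terms,
\eqref{eq:bI} and \eqref{eq:pair} now give
\[
W(y)\le\En(X)\le\ell\Big(\En(X^{J+1})+\sum_{j=0}^J\En(\phi_jY^j)\Big)
\lesssim\ell^2\,\tilde V(y).
\]

\medskip\noindent\emph{Step 3: $\tilde V$ is a load, up to a factor in (L3).}
The minimum \eqref{eq:scalar} is monotone in the $\gamma_{v,j}$, and it grows
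by a factor of at most $4^s$ when they do. This gives (L1). Taking $X=0$ in
\eqref{eq:local} gives (L2).

Let $I$ have level $1\le j\le J$, and let $\chi=(\eta\tau_I)^a$, with
$1\le a<s$ and $0<\eta\le1$. We use $\chi X^I$ as a candidate for
$\tilde C_I(\chi y)$. Multiplication by $\chi$ does not increase the edge
terms, and $\chi$ satisfies the hypothesis of Lemma~\ref{lem:product}. Hence
\[
\En_I(\chi X^I)\lesssim\ell\Big(\En_I(X^I)
+\sum_v\gamma_{v,j}\phi_j(v)^2\mu_{I,\eta}(X_v^I)^2\Big).
\]
Here $\mu_{I,\eta}(X_v^I)^2\lesssim\mu_{I,\eta}(y)^2+\norm{X^I_v-y}_I^2$. By
\eqref{eq:scalar}, we have $\sum_v\gamma_{v,j}\phi_j(v)^2\le\gamma_j'$. By
\eqref{eq:ground} for $Y_v=X_v^I-y$, together with \eqref{eq:bI},
\[
\sum_v\gamma_{v,j}\phi_j(v)^2\norm{X_v^I-y}_I^2\le2\tilde B_I(y).
\]
For the term at $o$, inequality \eqref{eq:shift} gives
$\norm{\chi X^I_o-\Pi_I(\chi y)}_I\le\norm{X_o^I-y}_I+\mu_{I,\eta}(y)$.
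Finally, $\tilde B_I(y)\le\tilde C_I(y)+\gamma_j'\mu_{I,\eta}(y)^2$. Combining
these bounds with \eqref{eq:bI}, we obtain
\begin{equation}\label{eq:weak}
\eta^{2a}\tilde C_I(\tau_I^ay)
\le A\big(\tilde C_I(y)+\gamma_j'\mu_{I,\eta}(y)^2\big),
\end{equation}
where $A\ge1$ equals $\ell$ times a constant depending only on $s$.

\medskip\noindent\emph{Step 4: removing the factor.}
Let $V'$ be $\tilde V$ with each $\tilde C_I$ replaced by
$C_I'=A^{-s}\tilde C_I$. Conditions (L1) and (L2) persist. To check (L3), let
$0<\delta\le1$. If $A\delta^2>1$, then (L2) for $\tilde C_I$ gives
\[
C_I'(\tau_I^ay)\le A^{-s}\gamma_j'\norm y_I^2
\le\gamma_j'\delta^{2s}\norm y_I^2\le\gamma_j'\mu_{I,\delta}(y)^2 .
\]
Otherwise, use \eqref{eq:weak} with $\eta=\sqrt A\,\delta$. Since $a\ge1$ and
$\mu_{I,\eta}^2\le A^s\mu_{I,\delta}^2$,
\[
\delta^{2a}C_I'(\tau_I^ay)
\le A^{1-a-s}\big(\tilde C_I(y)+A^s\gamma_j'\mu_{I,\delta}(y)^2\big)
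\le C_I'(y)+\gamma_j'\mu_{I,\delta}(y)^2 .
\]
So $V'$ is a load. As $V'\le\tilde V\le A^sV'$, Steps 1 and 2 give the stated
bounds.

\medskip\noindent\emph{Cost.} The problems \eqref{eq:scalar} and
\eqref{eq:local0} are $\ell+T$ positive definite systems of size at most $nq$.
If all $\gamma_{v,j}$ vanish, then $\tilde C_I=0$. Otherwise $\gamma_j'>0$ for
all $j$, so \eqref{eq:local} is positive definite in $X$. Solving it for a
basis of the range of $\Pi_I$ determines $\tilde C_I$. By
Lemma~\ref{lem:direct}, this takes $|I|(nq\ell)^{O(1)}$ operations, and
$\sum_I|I|\le3\ell T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LP} A.~Loukas and N.~Perraudin, ``Stationary time-vertex signal
processing,'' arXiv:1611.00255, 2016.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Nearly linear time algorithms for
preconditioning and solving symmetric, diagonally dominant linear systems,''
\emph{SIAM J. Matrix Anal. Appl.}, vol.~35, 2014.

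\bibitem{Guneyi} E.~T. Guneyi, B.~Yaldiz, A.~Canbolat, and E.~Vural, ``Learning
graph ARMA processes from time-vertex spectra,'' arXiv:2302.06887, 2023.

\bibitem{Romero} D.~Romero, V.~N. Ioannidis, and G.~B. Giannakis,
``Kernel-based reconstruction of space-time functions on dynamic graphs,''
arXiv:1612.03615, 2016.

\bibitem{KLPSS} R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva, and D.~A. Spielman,
``Sparsified Cholesky and multigrid solvers for connection Laplacians,'' in
\emph{STOC}, 2016. arXiv:1512.01892.

\bibitem{Kelner} J.~A. Kelner, ``Solving linear systems in
$\tilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations,'' arXiv:2609.38101,
2026.

\bibitem{KZ} R.~Kyng and P.~Zhang, ``Hardness results for structured linear
systems,'' in \emph{FOCS}, 2017. arXiv:1705.02944.

\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi, ``Compression,
inversion, and approximate PCA of dense kernel matrices at near-linear
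computational complexity,'' \emph{Multiscale Model. Simul.}, vol.~19, 2021.

\bibitem{GO} C.~J. Geoga and M.~O'Neil, ``Linear-cost polyharmonic spline
interpolation of arbitrary degree,'' arXiv:2608.11462, 2026.

\bibitem{KMP} I.~Koutis, G.~L. Miller, and R.~Peng, ``Approaching optimality
for solving SDD linear systems,'' in \emph{FOCS}, 2010. arXiv:1003.2958.

\bibitem{DB} F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with
applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I},
vol.~60, 2013.

\bibitem{FS} R.~L. Frank and R.~Seiringer, ``Non-linear ground state
representations and sharp Hardy inequalities,'' \emph{J. Funct. Anal.},
vol.~255, 2008.

\bibitem{MB} J.~M. Melenk and I.~Babu\v{s}ka, ``The partition of unity finite
element method: Basic theory and applications,'' \emph{Comput. Methods Appl.
Mech. Engrg.}, vol.~139, 1996.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}.
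Springer, 1993.

\bibitem{AD} S.~Ambikasaran and E.~Darve, ``An $O(N\log N)$ fast direct solver
for partial hierarchically semi-separable matrices,'' \emph{J. Sci. Comput.},
vol.~57, 2013.

\bibitem{Harvey} A.~C. Harvey, \emph{Forecasting, Structural Time Series Models
and the Kalman Filter}. Cambridge University Press, 1989.

\bibitem{CS} L.~Caffarelli and L.~Silvestre, ``An extension problem related to
the fractional Laplacian,'' \emph{Comm. Partial Differential Equations},
vol.~32, 2007.

\bibitem{PY} G.~Papandreou and A.~L. Yuille, ``Gaussian sampling by local
perturbations,'' in \emph{NIPS}, 2010.

\end{thebibliography}

\end{document}
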